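# Private Continual Counting under Occasional Observation

Claude

*Autonomous unpublished manuscript*

*How much noise does a running count need if nobody watches it all the time?* A counter publishes an estimate at each of $T$ steps. An observer sees $k$ of them, at times the counter never learns, and this view must be $\epsilon$-differentially private. We determine the optimal error up to constant factors. It is $\frac1\epsilon\min\{k,\sqrt{k\log T},(\log T)^{1.5}\}$ at a single step, and $\frac1\epsilon\min\{k,\sqrt{k\log T},(\log T)^2\}$ for the maximum over all steps. For general families of counting queries we prove a dichotomy. Independent Laplace noise is optimal unless the family has constant randomized communication complexity, and in that case it can be beaten by a power of $k$.

Additional Key Words and Phrases: Differential privacy, continual counting, lower bounds, communication complexity

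## 1. INTRODUCTION

A public counter of downloads, signatures or reported cases is updated far more often than most people read it. A visitor loads the page now and then, and a web archive keeps a few snapshots. The standard guarantee for such counters [Dwork et al. 2010; Chan et al. 2011] concerns an adversary who has recorded every value. It does not say how much less the other observers learn.

Chan, Shi and Song [2011] come near this issue three times. Their Simple Counting Mechanism I adds fresh noise to each count, so its privacy loss grows with the number of counts seen. Their Logarithmic Mechanism gains accuracy by reporting only at a few known times. Finally, they distinguish announced from unannounced intrusions into the counter's memory.

We apply this last distinction to the outputs. Suppose an observer takes $k$ *glimpses* of the counter. If their times are announced, one can run the Binary Mechanism on the $k$ gaps, with error $O(\frac1\epsilon(\log k)^{1.5})$. But a site with anonymous visitors cannot tell which outputs reach the same person. The obvious options are then Simple Mechanism I, with error $O(k/\epsilon)$, and the full Binary Mechanism, with error $O(\frac1\epsilon(\log T)^{1.5})$. *What is the least error of a counter that is private against $k$ unannounced glimpses?*

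### 1.1. Contributions

*The optimal error for every number of glimpses.* Let $T^{-1/2}\le\epsilon\le1$. The optimal root mean squared error per step and the optimal expected maximum error are $\Theta(\lambda_2/\epsilon)$ and $\Theta(\lambda_\infty/\epsilon)$ respectively (Corollary 3.6 and Theorem 5.1), where

$$\lambda_2(k,T):=\min\{k,\ \sqrt{k\log T},\ (\log T)^{1.5}\},\qquad \lambda_\infty(k,T):=\min\{k,\ \sqrt{k\log T},\ (\log T)^{2}\}.$$

Up to $\log T$ glimpses, unannounced observation thus costs exponentially more than announced observation. In the middle range, a new mechanism beats both obvious options. The Binary Mechanism becomes optimal at $k=\Theta((\log T)^2)$ for the first error measure and at $k=\Theta((\log T)^3)$ for the second.

*Unknown parameters.* The bounds can be attained without knowing $T$. For per-step error, $k$ need not be known either. A single $\epsilon$-differentially private counter matches the error of the Binary Mechanism and has the least possible privacy loss for every $k$ at once, up to constants (Section 4).

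*Other counting queries.* Under concentrated differential privacy, we determine the optimal error for every workload and every $k$, up to constants. Under pure privacy, every family of workloads has error either $\Theta(k/\epsilon)$ or $O(k^{1-c}/\epsilon)$ for some $c>0$. Communication complexity decides which (Section 6).

### 1.2. Related Work

*Closest work.* To our knowledge, privacy against unannounced glimpses has not been studied. For an observer who sees everything, Bairaktari, Dahl and Larsen [2026] and Harrison and Leeman [2026] proved that the maximum error $(\log T)^2/\epsilon$ is optimal. The latter also settled squared error and approximate privacy. Theorem 5.1 shows that, in our two error measures, the pure-privacy bounds already hold against polylogarithmically many glimpses. Section 3 shows that asymptotically fewer do not suffice.

We follow their plan: plant a burst of events, score its possible locations along a tree, and apply group privacy. The tree decoder goes back to Ghazi et al. [2023], and we take the 4-ary tree and its variance decomposition from Harrison and Leeman. These proofs read entire subtrees. For squared error we replace subtree means by sample means. For maximum error they use subtree extremes, which a small sample cannot estimate, so we instead bias the location of the burst.

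*Noise distributions.* The Box Mechanism and the pure mechanism of Section 6 have $K$-norm marginals [Hardt and Talwar 2010; Steinke and Ullman 2016]. The noise in Section 3.4 softens the bounded noise of Dagan and Kur [2022]. Square-root rates for offline query release under pure privacy were obtained by Fitzsimons [2026] and, through Laplace smoothing of the input, by Zou [2026]. Our decoys are also an input perturbation.

*Factorization and communication.* Edmonds et al. [2020] relate central privacy to the $\gamma_2$ norm, and non-interactive local privacy to its approximate version. Feldman and Xiao [2015] relate pure private learning to communication complexity. Section 6 gives analogous connections for glimpses.

## 2. PRELIMINARIES

### 2.1. Counters and Workloads

Throughout, $T\ge2$, $k\ge1$ and $0<\epsilon\le1$. A stream $\sigma\in\{0,1\}^T$ has counts $c_\sigma(t)=\sum_{i\le t}\sigma(i)$. Two streams are *adjacent* if they differ in one position $i$. Their count vectors then differ by $\pm v_i$, where $v_i(t):=\mathbf 1[t\ge i]$. A *counter* $\mathcal M$ outputs a number $\mathcal M(\sigma)(t)$ after reading $\sigma(1),\dots,\sigma(t)$.

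*Definition 2.1 (Error).*
$$\mathrm{err}_2:=\max_{\sigma,t}\big(E|\mathcal M(\sigma)(t)-c_\sigma(t)|^2\big)^{1/2},\qquad \mathrm{err}_\infty:=\max_\sigma E\|\mathcal M(\sigma)-c_\sigma\|_\infty .$$

More generally, a *workload* is a finite 0/1 matrix $Q$ with columns $v_1,\dots,v_n$. A mechanism for $Q$ receives a histogram $x\in\mathbb Z_{\ge0}^n$ and estimates $Qx$. Histograms are adjacent if $\|x-x'\|_1=1$. Errors are defined as above, with a supremum over histograms.

### 2.2. Privacy against Glimpses

*Definition 2.2 (Glimpse Privacy).* A mechanism is *$(k,\epsilon)$-private* if, for every set $A$ of at most $k$ output coordinates, all adjacent inputs $\sigma,\sigma'$ and all measurable $S\subseteq\mathbb R^A$,
$$\Pr[\mathcal M(\sigma)_A\in S]\le e^\epsilon\Pr[\mathcal M(\sigma')_A\in S].$$

For counters with $k\ge T$ this is ordinary $\epsilon$-differential privacy.

*Remark 2.3.* The definition covers observers who choose their glimpses adaptively. Fix the observer's coins and split any event according to the set $A$ of times chosen. Each piece is determined by the outputs in $A$, so the inequalities can be summed. Adding independent, input-independent noise preserves the guarantee. Post-processing that combines many outputs need not.

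### 2.3. Tools

FACT 1 ([Chan et al. 2011; Dwork et al. 2010]; see also [Harrison and Leeman 2026]). *The Binary Mechanism adds input-independent noise to $c_\sigma$, is $\epsilon$-differentially private, and has $\mathrm{err}_2=O(\frac1\epsilon(\log T)^{1.5})$ and $\mathrm{err}_\infty=O(\frac1\epsilon(\log T)^2)$.*

For lower bounds we reduce to input-independent noise, in the manner of Bhaskara et al. [2012].

LEMMA 2.4 (OBLIVIOUS NOISE). *Let $\mathcal M$ be a $(k,\epsilon)$-private mechanism for $Q$ on the histograms $\{0,\dots,2B\}^n$. Put $\zeta:=\sqrt2\,n\,e^{-\epsilon B/2}/\epsilon$. There is a random vector $Z$ with $(EZ_t^2)^{1/2}\le\mathrm{err}_2+\zeta$ for all $t$ and $E\|Z\|_\infty\le\mathrm{err}_\infty+\zeta$, such that*
$$Ef(Z+hv_i)\le e^{2\epsilon h}\,Ef(Z)\tag{1}$$
*for all $i$, all integers $h\ge0$, and all measurable $f\ge0$ that depend on at most $k$ coordinates.*

PROOF. Draw $X\in\mathbb Z^n$ from $\pi(x)\propto\exp(-\epsilon\sum_i|x_i-B|)$. Write $\bar x$ for $x$ clipped to $[0,2B]^n$, and set $Z:=\mathcal M(\bar X)-QX$. Then
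$$Ef(Z+v_i)=\sum_x\pi(x)\,Ef\big(\mathcal M(\bar x)-Q(x-e_i)\big).$$
We have $\pi(x)\le e^\epsilon\pi(x-e_i)$, and $\bar x$ is equal or adjacent to $\overline{x-e_i}$. This gives (1) for $h=1$, and iterating gives every $h$.

For the error, $Z=(\mathcal M(\bar X)-Q\bar X)+Q(\bar X-X)$. Each coordinate of the last term is at most $\|\bar X-X\|_1$ in absolute value. Finally, $E(\bar X_i-X_i)^2=e^{-\epsilon B}\,\mathrm{Var}(X_i)\le2e^{-\epsilon B}/\epsilon^2$. □

## 3. TIME-BOUNDED MECHANISMS

Table I. Errors, up to a factor $O(1/\epsilon)$.

| Mechanism | $\mathrm{err}_2$ | $\mathrm{err}_\infty$ |
|---|---|---|
| Simple I | $k$ | $k\log T$ |
| Box | $k$ | $k$ |
| Decoy | $\sqrt{k\log T}$ | $\sqrt{k\log T}$ (capped version, $k\ge\ln T$) |
| Binary | $(\log T)^{1.5}$ | $(\log T)^2$ |

### 3.1. Box Mechanism

Draw one radius $R>0$ with density proportional to $R^ke^{-\epsilon R}$. At every step, output the count plus a fresh uniform sample from $[-R,R]$.

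THEOREM 3.1. *The Box Mechanism is $(k,\epsilon)$-private. Both of its errors are at most $(k+2)/\epsilon$, even on an infinite stream.*

PROOF. Any $k$ noise values have joint density proportional to
$$\int_{\|z\|_\infty}^\infty R^ke^{-\epsilon R}(2R)^{-k}\,dR\ \propto\ e^{-\epsilon\|z\|_\infty},$$
and $\|v_i\|_\infty\le1$. Smaller views are marginals of such a view. The error never exceeds $R$, and $ER^2=(k+1)(k+2)/\epsilon^2$. □

### 3.2. Intuition

Independent Gaussian noise pays only $\sqrt k$ for $k$ glimpses. It fails pure privacy because its density is steep in the tails. However, a steep slope in direction $v_i$ persists over a long distance. An output at such a point would be far better explained by a burst of fake events at time $i$.

We therefore allow such bursts, which we call *decoys*. There are only $T$ places for one, so each may have probability about $T^{-2}$. Most runs contain no decoy at all, but the possibility of one makes the guarantee pure.

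### 3.3. Decoy Mechanism

Set
$$r:=\frac{4\ln T}{\epsilon}>1,\qquad s:=\sqrt{\frac{kr}{\epsilon}}=\frac{2\sqrt{k\ln T}}{\epsilon}.$$

**Algorithm 1: Decoy Mechanism with base noise $G\in\mathbb R^T$.** At each time $t$:

1. Draw an independent integer $N_t$ with $\Pr[N_t=j]\propto T^{-2|j|}$.
2. Output $c_\sigma(t)+D_t+G_t$, where $D_t:=r\sum_{i\le t}N_i$.

Since $E|N_t|\le EN_t^2\le4/T^2$, we have $ED_t^2\le4r^2/T$ and $E\|D\|_\infty\le4r/T$. So the decoys add $O(1/\epsilon)$ to either error.

LEMMA 3.2 (THREE POINTS SUFFICE). *Suppose that, whenever $|A|\le k$, the vector $G_A$ has a bounded density $g$ with*
$$g(z+w)\le e^\theta\,g(z)^{1-1/r}\,g(z+rw)^{1/r}\tag{2}$$
*for all $z\in\mathbb R^A$ and $w\in\{-1,0,1\}^A$. Then Algorithm 1 is $(k,\theta+\epsilon/2)$-private.*

PROOF. The total noise on $A$ has density $p(z)=Eg(z-D_A)$. By Hölder's inequality, $p$ also satisfies (2). Let $w=\pm(v_i)_A$. A shift by $rw$ amounts to changing $N_i$ by one, so $p(z+rw)\le T^2p(z)$. Hence
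$$p(z+w)\le e^\theta\,T^{2/r}p(z)=e^{\theta+\epsilon/2}p(z).\qquad\square$$

THEOREM 3.3. *With independent $G_t\sim N(0,s^2)$, the Decoy Mechanism is $(k,\epsilon)$-private and has $\mathrm{err}_2\le(2\sqrt{k\ln T}+O(1))/\epsilon$.*

PROOF. For the Gaussian density, (2) is an equality with $\theta=\|w\|_2^2(r-1)/(2s^2)\le\epsilon/2$. The error is at most $s+O(1/\epsilon)$. □

### 3.4. Capped Decoy Mechanism

The maximum of $T$ Gaussians loses a further factor $\sqrt{\log T}$, while truncating them would violate (2). We confine the noise by a soft wall whose height is random and shared by all steps. For $\eta>0$ let
$$b(u):=\max\{1-u^2,0\}^2,\qquad W_\eta(u):=(\eta+b(u))^{-2},\qquad f_\eta(u):=\frac{e^{-u^2/2-W_\eta(u)}}{C(\eta)},$$
where $C(\eta)$ makes $f_\eta$ a density. Draw $\eta$ once, with density $ke^{-k\eta}$. Then draw $U_1,\dots,U_T$ independently from $f_\eta$, and run Algorithm 1 with $G_t:=sU_t$.

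The next claim says that lowering the wall slightly pays for its curvature.

CLAIM 1. *For all $\eta,\rho>0$ and $u\in\mathbb R$ there is a number $\ell$ such that*
$$W_{\eta+66\rho|x|}(u+x)\le W_\eta(u)+\ell x\qquad\text{whenever }|x|\le\rho.$$

PROOF. The derivative $b'$ is Lipschitz, $b'^2\le16b$, and $b''\ge-4$ almost everywhere. With $y:=\eta+b(u)$, it follows that
$$\tilde y:=\eta+66\rho|x|+b(u+x)\ \ge\ y+b'(u)x+64\rho|x|.$$
If $|b'(u)|\le64\rho$, then $\tilde y\ge y$ and $\ell=0$ works.

Otherwise put $\omega:=b'(u)x/y$. From $y\ge b'(u)^2/16$ we get $|\omega|\le1/4$ and $\omega^2\le16\rho|x|/y$. Hence
$$\tilde y/y\ \ge\ 1+\omega+4\omega^2\ \ge\ (1-2\omega)^{-1/2}.$$
The last step holds because the power series on the right has positive coefficients, so its terms of degree at least two sum to at most $16\omega^2(\sqrt2-\frac54)$. Thus $\tilde y^{-2}\le y^{-2}(1-2\omega)$, and $\ell=-2b'(u)/y^3$ works. □

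THEOREM 3.4 (PRIVACY). *The Capped Decoy Mechanism is $(k,10^4\epsilon)$-private.*

PROOF. Integrating over $|u|\le\frac12$ shows $C(\eta)\ge e^{-3.3}\ge\sqrt{2\pi}/70$. Also $0\le C'(\eta)\le\sqrt{2\pi}$, because $\partial_\eta e^{-W_\eta}=2W_\eta^{3/2}e^{-W_\eta}\in[0,1]$.

For $|A|\le k$, the joint density of $(\eta,U_A)$ is
$$H(\eta,u)=\big(ke^{-k\eta}C(\eta)^{-|A|}\big)\cdot e^{-\|u\|_2^2/2}\cdot e^{-\sum_tW_\eta(u_t)}.$$
Take $\rho:=r/s$, so that $\rho/s=\epsilon/k$. Put $\eta_0:=\eta+66\epsilon/k$ and $\eta_1:=\eta+66(r-1)\epsilon/k$. We show that
$$H(\eta,u)\le e^\theta\,H\big(\eta_0,\,u-\tfrac ws\big)^{1-1/r}\,H\big(\eta_1,\,u+\tfrac{(r-1)w}{s}\big)^{1/r}\tag{3}$$
by bounding the contribution of each factor of $H$ to $\theta$.

- The logarithm of the first factor is $71k$-Lipschitz, and $\eta$ increases by at most $132\epsilon/k$ on weighted average. It contributes at most $71\cdot132\,\epsilon$.
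- The second factor contributes at most $\epsilon/2$, as in Theorem 3.3.
- The third contributes nothing. If $w_t=\pm1$, apply Claim 1 at $x=-w_t/s$ and at $x=(r-1)w_t/s$; the linear terms cancel. If $w_t=0$, use that $W_\eta$ decreases in $\eta$.

Integrate (3) over $\eta>0$ and apply Hölder's inequality. The integrals on the right run over subsets of $(0,\infty)$, so we obtain (2) with $z+w=su$. Now apply Lemma 3.2. □

THEOREM 3.5 (UTILITY). *If $k\ge\ln T$, the Capped Decoy Mechanism has $\mathrm{err}_\infty=O(\sqrt{k\log T}/\epsilon)$.*

PROOF. Outside $[-1,1]$, the density $f_\eta$ is at most $70e^{-1/\eta^2}$ times the standard normal density. So $E[\|U\|_\infty\mid\eta]\le71$ when $\eta\le1/\sqrt{\ln T}$. For every $\eta$, a union bound gives $E[\|U\|_\infty\mid\eta]=O(\sqrt{\log T})$. Since $\Pr[\eta>1/\sqrt{\ln T}]\le e^{-\sqrt{\ln T}}$, we get $E\|U\|_\infty=O(1)$. □

Rescaling $\epsilon$ and choosing the best mechanism gives the upper bounds.

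COROLLARY 3.6. *For each $p\in\{2,\infty\}$ there is a $(k,\epsilon)$-private counter with $\mathrm{err}_p=O(\lambda_p(k,T)/\epsilon)$.*

## 4. MECHANISMS WITH UNKNOWN PARAMETERS

### 4.1. Unbounded Time

We adapt the Hybrid Mechanism of Chan et al., squaring the epoch length at each stage.

THEOREM 4.1. *For each $p\in\{2,\infty\}$ there is a $(k,\epsilon)$-private counter on infinite streams whose first $t$ outputs have $\mathrm{err}_p=O(\lambda_p(k,t)/\epsilon)$, for every $t\ge2$.*

PROOF. Epoch $j=0,1,\dots$ has length $2^{2^j}$ as long as $2^j<k$. The next epoch is infinite. Count within each finite epoch by Corollary 3.6, and within the last by the Box Mechanism, all with parameter $\epsilon/2$. To each output add the totals of the completed epochs, each perturbed once by $\mathsf{Lap}(2/\epsilon)$. An item affects one total and one inner counter, so the result is $(k,\epsilon)$-private.

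If $t$ lies in epoch $j$, then $2^j\le2\min\{k,\log_2t\}$. Hence the error bound of the current epoch and the error $O(j/\epsilon)$ of the totals are both $O(\lambda_p(k,t)/\epsilon)$. The bounds for successive finite epochs grow by a factor of at least $\sqrt2$, so their sum is of the same order. □

### 4.2. Every Number of Glimpses at Once

A publisher may be unwilling to assume any limit on $k$. It can keep ordinary differential privacy and still protect against occasional observers as well as possible.

THEOREM 4.2. *There is an $\epsilon$-differentially private counter with $\mathrm{err}_2=O(\frac1\epsilon(\log T)^{1.5})$ that is $(k,\epsilon_k)$-private for every $k$, where*
$$\epsilon_k:=\epsilon\cdot\min\Big\{\frac{k}{(\ln T)^{1.5}},\ \frac{\sqrt k}{\ln T},\ 1\Big\}.$$

PROOF. Let $\alpha:=(\ln T)^{1.5}/\epsilon$. For every $k\le(\ln T)^2$, the Decoy Mechanism with parameters $(k,\epsilon\sqrt k/\ln T)$ has the same Gaussian scale $s=2\alpha$. To the Binary Mechanism add independent $\mathsf{Lap}(\alpha)$ and $N(0,4\alpha^2)$ noise at each step, and the decoys for all these $k$. The decoys have total variance $O((\log T)^6/(\epsilon^2T))$, so the error is $O(\alpha)$.

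By Remark 2.3, each guarantee survives the other noise. The three terms come from the Laplace noise, Theorem 3.3 and Fact 1. □

For fixed $\epsilon$ and large $T$, Theorem 5.1 shows that no counter with this error improves any $\epsilon_k$ by more than a constant factor.

## 5. LOWER BOUNDS

THEOREM 5.1. *Let $T^{-1/2}\le\epsilon\le1$ and $p\in\{2,\infty\}$. Every $(k,\epsilon)$-private counter has $\mathrm{err}_p=\Omega(\lambda_p(k,T)/\epsilon)$, even if it receives the whole stream in advance.*

### 5.1. Setup

Assume the error is finite. Compare the last output on the zero stream and on a stream with $\lceil1/\epsilon\rceil$ ones. The two laws are within a factor $e^2$, so $\mathrm{err}_p=\Omega(1/\epsilon)$. This proves the theorem if
$$L:=\min\big\{\lfloor k/8\rfloor,\ \lfloor\tfrac14\log_4T\rfloor-1\big\}$$
is less than $128$. So assume $L\ge128$, and put $m:=\lfloor k/(8L)\rfloor$, $n:=4^{L+1}$ and $B:=\lfloor T^{2/3}\rfloor$.

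Encode $x\in\{0,\dots,2B\}^n$ as $n$ blocks of length $2B$, the $i$th holding $x_i$ ones followed by zeros. Pad with zeros, and read the counter at the ends of the blocks. Lemma 2.4 yields $Z\in\mathbb R^n$ satisfying (1) for the step vectors $v_i$. Here $\zeta\le1/\epsilon=O(\mathrm{err}_p)$.

### 5.2. Tests That Read Few Outputs

Build the complete 4-ary interval tree on $[n]$. Write $I^1,\dots,I^4$ for the children of $I$, from left to right. For $y\in\mathbb R^n$, let $\bar y(I)$ be its mean on $I$, and let
$$d_I(y):=\bar y(I^4)-\bar y(I^1).$$
Independently of $Z$, sample $m$ positions with replacement from each of $I^1$ and $I^4$. Let $\hat d_I(y)$ be the corresponding difference of sample means.

Fix an integer $h\ge1$, and let $\phi$ clip a number to $[0,1]$. An internal node $I$ has *score* $\phi(\hat d_I(y)/h)$. A node at depth $1,\dots,L$ has *advantage* $a_I(y)\in[-\frac34,\frac34]$, equal to its score minus the mean score of its parent's four children. For a leaf $i$ with root-to-leaf path $I_0,\dots,I_{L+1}$, define
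$$F_i(y):=\prod_{j=1}^L\Big(1+\frac{a_{I_j}(y)}4\Big).$$

Given the samples, $F_i$ is positive and reads at most $8mL\le k$ coordinates. The advantages of siblings sum to zero, so $\frac1n\sum_iF_i(y)=1$ for every $y$. By (1),
$$E\Big[\frac1n\sum_iF_i(Z+hv_i)\Big]\le e^{2\epsilon h}.\tag{4}$$

To bound the left side from below, we choose the leaf by a random walk that may depend on $Z$. Let $\beta\in\{0,\frac1{16}\}$. From $I$, move to each middle child with probability $\frac14$. Move to the outer child on which $Z$ has the larger mean with probability $\frac{1+\beta}4$, and to the other with probability $\frac{1-\beta}4$, breaking ties to the left. The walk does not use the samples. Define
$$\Delta_\beta:=\frac1L\sum_{j=1}^LE\,|\hat d_{I_j}(Z)|,$$
which does not depend on $h$.

LEMMA 5.2 (PRIVACY MAKES $\Delta_\beta$ LARGE). *$\Delta_\beta\ge L/(768\epsilon)$.*

PROOF. Take $h:=\lfloor6\Delta_\beta\rfloor+1$. Fix $Z=z$ and the samples, and let $\nu$ be the law of the leaf $i$.

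The vector $v_i$ is nondecreasing, and it is constant on each sibling of $I_j$. So adding $hv_i$ does not lower the score of $I_j$ or change the scores of its siblings. If $I_{j+1}$ is a middle child, it raises $\hat d_{I_j}$ by exactly $h$. Since $\phi(x+1)-\phi(x)\ge1-|x|$,
$$a_{I_j}(z+hv_i)\ \ge\ a_{I_j}(z)+\tfrac34\,\mathbf 1[I_{j+1}\text{ is a middle child}]\,\big(1-|\hat d_{I_j}(z)|/h\big).$$
Given $I_j$, the indicator has mean $\frac12$. Also $E_\nu a_{I_j}(z)\ge-\beta/4\ge-\frac1{64}$. For $|a|\le\frac34$ we have $\ln(1+\frac a4)\ge\frac a4-\frac9{256}$. Therefore
$$E_\nu\ln F_i(z+hv_i)\ \ge\ \frac{14L}{256}-\frac3{32h}\sum_{j=1}^LE_\nu|\hat d_{I_j}(z)|.$$

Each step of the walk has relative entropy at most $\beta^2/2$ from a uniform step. Hence $E_\nu\ln(n\nu(i))\le(L+1)\beta^2/2\le L/256$, and Jensen's inequality gives
$$\ln\Big(\frac1n\sum_iF_i(z+hv_i)\Big)=\ln E_\nu\frac{F_i(z+hv_i)}{n\nu(i)}\ \ge\ E_\nu\ln F_i(z+hv_i)-\frac L{256}.$$

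Average over $Z$ and the samples, and use (4) and Jensen's inequality again:
$$2\epsilon h\ \ge\ \frac{13L}{256}-\frac{3L\Delta_\beta}{32h}\ \ge\ \frac L{32}.$$
Thus $6\Delta_\beta+1\ge L/(64\epsilon)$. The lemma follows because $L/\epsilon\ge128$. □

LEMMA 5.3 (ACCURACY MAKES $\Delta_\beta$ SMALL). *Let $\alpha_2:=(E\|Z\|_2^2/n)^{1/2}$ and $\alpha_\infty:=E\|Z\|_\infty$. Then*
$$\Delta_0\le\alpha_2\big(\sqrt{8/L}+2/\sqrt m\big),\qquad \Delta_{1/16}\le\alpha_\infty\big(128/L+2/\sqrt m\big).$$

PROOF. Fix $Z=z$. The sampling error $\hat d_I(z)-d_I(z)$ has mean square at most $4/m$ times the mean of $z_t^2$ over $I$. That mean is at most $\|z\|_\infty^2$, and for $\beta=0$ its expectation at $I=I_j$ is $\|z\|_2^2/n$. This gives the terms in $m$.

It remains to bound $d_{I_j}(z)$. Put $M_j:=\bar z(I_j)$. For $\beta=0$ this is a martingale, and $E[(M_{j+1}-M_j)^2\mid I_j]\ge d_{I_j}(z)^2/8$. Hence $\sum_jE\,d_{I_j}(z)^2\le8\|z\|_2^2/n$, and Cauchy–Schwarz gives the first bound.

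For $\beta=\frac1{16}$ the walk has a drift: $E[M_{j+1}-M_j\mid I_j]=|d_{I_j}(z)|/64$. The total drift is at most $2\|z\|_\infty$, so $\sum_jE|d_{I_j}(z)|\le128\|z\|_\infty$. □

PROOF OF THEOREM 5.1. We have $L\sqrt m=\Theta(\sqrt{kL})$. The two lemmas give
$$\epsilon\alpha_2=\Omega\big(\min\{\sqrt{kL},L^{1.5}\}\big),\qquad \epsilon\alpha_\infty=\Omega\big(\min\{\sqrt{kL},L^2\}\big).$$
Finally, $L=\Theta(\min\{k,\log T\})$ and $\alpha_p\le\mathrm{err}_p+\zeta=O(\mathrm{err}_p)$. □

### 5.3. Consistency

A counter is *consistent* if its output starts at $0$ and rises by $0$ or $1$ at each step. Chan et al. show that rounding achieves this at essentially no cost in maximum error. Their rounding combines many outputs, and under glimpse privacy no such result is possible.

PROPOSITION 5.4. *For fixed $\epsilon$, both errors of a consistent $(2,\epsilon)$-private counter are $\Omega(\log T)$. Without consistency, $O(1)$ is achievable.*

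PROOF. Let $\alpha$ be either error and $h:=\lfloor4\alpha\rfloor+1$. We may assume $h\le T$. Form $n=\lfloor T/h\rfloor$ blocks of length $h$. On the zero stream, there is a block across which the output rises with probability at most $\alpha/n$. If that block is filled with ones, the output rises across it with probability at least $1-2\alpha/h\ge\frac12$.

Two glimpses detect a rise, so $\frac12\le e^{\epsilon h}\alpha/n$. This gives $h^2e^{\epsilon h}\ge T$. The second statement is Theorem 3.1. □

## 6. APPLICATIONS TO OTHER COUNTING QUERIES

We now suppose that the answers to a whole workload are published and an observer reads $k$ of them. Error means $\mathrm{err}_2$ in this section.

### 6.1. A Formula for Every Workload

Call a mechanism *$(k,\epsilon)$-concentrated* if any $k$ answers satisfy $\frac{\epsilon^2}2$-zCDP [Bun and Steinke 2016]. That is, their Rényi divergence of each order $q>1$ on adjacent inputs is at most $q\epsilon^2/2$. Adding $N(0,I/\epsilon^2)$ to a function of $\ell_2$-sensitivity 1 has this property.

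The norm $\gamma_2(P)$ is the minimum, over factorizations $P=UV$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $V$. Define
$$\kappa_k(Q):=\min_P\Big(\gamma_2(P)+\sqrt k\,\max_{t,i}|Q_{ti}-P_{ti}|\Big).$$

THEOREM 6.1. *For every workload $Q$, the optimal error of a $(k,\epsilon)$-concentrated mechanism is $\Theta(\kappa_k(Q)/\epsilon)$. There is also a $(k,\epsilon)$-private mechanism with error at most $2\sqrt k\,\kappa_k(Q)/\epsilon$.*

PROOF. *Upper bounds.* Take an optimal $P=UV$, scaled so that the columns of $V$ have norm at most 1 and the rows of $U$ at most $\gamma_2(P)$. Let $\eta:=\max|Q_{ti}-P_{ti}|$. Put $G:=\sqrt2(Ug+\eta\sqrt k\,g')$ for independent standard Gaussian vectors $g,g'$. Then $EG_t^2\le2\kappa_k(Q)^2$.

For $|A|\le k$, every $(v_i)_A$ is the image of a vector of norm at most 1 under the map $(g,g'_A)\mapsto G_A$. This map has rank at most $k$. So $G_A$ is distributed as $Hg''$ with $g''$ standard Gaussian in $\mathbb R^k$, and $(Qx)_A=HWx$, for some matrices $H,W$ where the columns of $W$ have norm at most 1. Hence $Qx+G/\epsilon$ is $(k,\epsilon)$-concentrated.

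For pure privacy, output $Qx+\sqrt R\,G/\epsilon$ with an independent $R\sim\chi^2_{k+1}$. The density of $\sqrt R\,g''$ is proportional to
$$\int_0^\infty R^{-1/2}e^{-R/2-\|z\|_2^2/(2R)}\,dR=\sqrt{2\pi}\,e^{-\|z\|_2}.$$
So this mechanism is $(k,\epsilon)$-private, with error at most $\sqrt{2(k+1)}\,\kappa_k(Q)/\epsilon$.

*Lower bound.* Given a $(k,\epsilon)$-concentrated mechanism, define $Z$ as in Lemma 2.4. Let $\Sigma$ be its covariance matrix and $\alpha:=\mathrm{err}_2+\zeta$, so that $\Sigma_{tt}\le\alpha^2$.

The vectors $(Z+v_i)_A$ and $Z_A$ are the same function of the pairs $(X-e_i,\mathcal M(\bar X)_A)$ and $(X,\mathcal M(\bar X)_A)$. By data processing, for $|A|\le k$ their $\chi^2$-divergence is at most
$$e^{\epsilon^2}\sum_x\frac{\pi(x+e_i)^2}{\pi(x)}-1\ \le\ e^{\epsilon^2}\big(1+(e^\epsilon-1)^2\big)-1\ \le\ 10\epsilon^2.$$
Cauchy–Schwarz then gives $\langle c,v_i\rangle^2\le10\epsilon^2c^\top\Sigma c$ for every $c$ with at most $k$ nonzero entries.

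We extend this to all $c$ by Maurey's sampling argument. Let $\|c\|_1=1$. Let $\hat c$ be the average of $k$ independent vectors, each equal to $\mathrm{sign}(c_t)e_t$ with probability $|c_t|$. Then $E\hat c=c$ and $E\,\hat c^\top\Sigma\hat c\le c^\top\Sigma c+\alpha^2/k$. By Jensen's inequality and homogeneity, every $c$ satisfies
$$\langle c,v_i\rangle\le\sqrt{10}\,\epsilon\big(\|\Sigma^{1/2}c\|_2+\alpha\|c\|_1/\sqrt k\big).$$
The right side is the support function of $\sqrt{10}\,\epsilon(\Sigma^{1/2}B_2+\frac\alpha{\sqrt k}B_\infty)$, where $B_2,B_\infty$ are the unit balls. So this set contains every $v_i$. The rows of $\Sigma^{1/2}$ have norm at most $\alpha$, and hence $\kappa_k(Q)\le2\sqrt{10}\,\epsilon\alpha$. Let $B\to\infty$ in Lemma 2.4, so that $\zeta\to0$. □

### 6.2. When Is Independent Noise Optimal?

Let $S_{ti}:=2Q_{ti}-1$. The *discrepancy* of $Q$, in the sense of communication complexity, is
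$$\mathrm{disc}(Q):=\min_\mu\max_{f,g}\sum_{t,i}\mu(t,i)S_{ti}f_tg_i,$$
where $\mu$ ranges over distributions on entries and $f,g$ over sign vectors. The discrepancies of a family are bounded away from zero exactly when it has public-coin protocols of constant cost, or equivalently bounded margin complexity (see [Linial and Shraibman 2009]). The *error of a family* is the supremum of the optimal errors of its members.

THEOREM 6.2 (DICHOTOMY). *Let $\mathcal F$ be a nonempty family of workloads, and let $\xi:=\inf_{Q\in\mathcal F}\mathrm{disc}(Q)$.*

1. *If $\xi=0$, the error of $\mathcal F$ is $\Theta(k/\epsilon)$ for $(k,\epsilon)$-private mechanisms and $\Theta(\sqrt k/\epsilon)$ for $(k,\epsilon)$-concentrated ones.*
2. *If $\xi>0$, these errors are $O(k^{1-\xi^2/4}/\epsilon)$ and $O(k^{1/2-\xi^2/4}/\epsilon)$.*

PROOF. *Part 1.* Independent Laplace or Gaussian noise gives the upper bounds. Choose $Q\in\mathcal F$ with $\mathrm{disc}(Q)\le2^{-k}$, witnessed by $\mu$. Given a $(k,\epsilon)$-private mechanism, take $Z$ from Lemma 2.4. Put $\alpha:=\mathrm{err}_2+\zeta$ and $h:=\lfloor4\alpha\rfloor+1$. Let $\psi(u)$ be $1$ for $u\ge h/2$ and $-1$ otherwise. For $i$ drawn from the column marginal of $\mu$, define
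$$\theta_i(y):=\sum_t\mu(t\mid i)S_{ti}\psi(y_t),\qquad F_i(y):=(1+\theta_i(y))^k.$$
The function $F_i$ is an average of products $\prod_{j\le k}(1+S_{t_ji}\psi(y_{t_j}))$. Each product is nonnegative and reads at most $k$ coordinates, so (1) applies to $F_i$.

The discrepancy bound gives $E_i|\theta_i(y)|\le2^{-k}$ for every $y$. Since $(1+\theta)^k\le1+2^k|\theta|$ on $[-1,1]$, we get $EF_i(Z)\le2$.

On the other hand, $S_{ti}\psi(Z_t+hQ_{ti})=1$ whenever $|Z_t|<h/2$, which has probability at least $\frac34$. So $E\theta_i(Z+hv_i)\ge\frac12$, and by convexity
$$(3/2)^k\le EF_i(Z+hv_i)\le2e^{2\epsilon h}.$$
Letting $\zeta\to0$ gives error $\Omega(k/\epsilon)$ once $k$ exceeds a constant. For smaller $k$, the two-input argument of Section 5.1 applies, because $Q\ne0$.

The pure upper bound in Theorem 6.1 now forces $\kappa_k(Q)=\Omega(\sqrt k)$. This gives the lower bound for concentrated mechanisms.

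*Part 2.* Fix $Q\in\mathcal F$. By the minimax theorem, some distribution on pairs $(f,g)$ has $E[S_{ti}f_tg_i]\ge\xi$ for all $t,i$. Draw $q:=\lfloor\frac12\log_2k\rfloor+1$ independent pairs $(f^j,g^j)$, and set
$$P_{ti}:=\Pr\Big[\sum_{j\le q}f^j_tg^j_i>0\Big].$$
Hoeffding's inequality gives $|P_{ti}-Q_{ti}|\le e^{-q\xi^2/2}\le k^{-\xi^2/4}$. Also, $P$ is an average of 0/1 matrices with at most $2^q$ distinct columns, so $\gamma_2(P)\le2^{q/2}\le\sqrt2\,k^{1/4}$. Hence $\kappa_k(Q)\le3k^{1/2-\xi^2/4}$, and Theorem 6.1 applies. □

*Examples.* Range queries on grids of unbounded size contain all prefix workloads. By Theorem 5.1 they fall in the first case, so against unannounced glimpses they are as hard as arbitrary counting queries. Counting the records within Hamming distance one of a given string has a constant-cost protocol [Huang et al. 2006]. It falls in the second case, uniformly in the length of the strings.

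## 7. CONCLUSION AND OPEN PROBLEMS

We have determined how the error of a private counter depends on the number of outputs an observer sees. The dependence is first linear, then a square root, and it saturates after polylogarithmically many glimpses.

Three questions remain. What is the optimal error of a consistent counter for each $k$? What is the optimal maximum error under $(\epsilon,\delta)$-privacy, where the argument of Remark 2.3 no longer handles adaptive observers? Is there a formula like that of Theorem 6.1 for every workload under pure privacy?

## REFERENCES

BAIRAKTARI, K., DAHL, M. E., AND LARSEN, K. G. 2026. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

BHASKARA, A., DADUSH, D., KRISHNASWAMY, R., AND TALWAR, K. 2012. Unconditional differentially private mechanisms for linear queries. In *STOC*.

BUN, M. AND STEINKE, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

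CHAN, T-H. H., SHI, E., AND SONG, D. 2011. Private and continual release of statistics. *ACM Transactions on Information and System Security 14*, 3.

DAGAN, Y. AND KUR, G. 2022. A bounded-noise mechanism for differential privacy. In *COLT*.

DWORK, C., NAOR, M., PITASSI, T., AND ROTHBLUM, G. N. 2010. Differential privacy under continual observation. In *STOC*.

EDMONDS, A., NIKOLOV, A., AND ULLMAN, J. 2020. The power of factorization mechanisms in local and central differential privacy. In *STOC*.

FELDMAN, V. AND XIAO, D. 2015. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing 44*, 6.

FITZSIMONS, J. 2026. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

GHAZI, B., KAMATH, P., KUMAR, R., MANURANGSI, P., AND WU, K. 2023. On differentially private counting on trees. In *ICALP*.

HARDT, M. AND TALWAR, K. 2010. On the geometry of differential privacy. In *STOC*.

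HARRISON, C. AND LEEMAN, E. 2026. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

HUANG, W., SHI, Y., ZHANG, S., AND ZHU, Y. 2006. The communication complexity of the Hamming distance problem. *Information Processing Letters 99*, 4.

LINIAL, N. AND SHRAIBMAN, A. 2009. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing 18*.

STEINKE, T. AND ULLMAN, J. 2016. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality 7*, 2.

ZOU, Z. 2026. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
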